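\documentclass[12pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\title{Localized retrieval without activity asymmetry in strongly diluted Hebb networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study a ring of binary neurons with symmetric Hebb couplings, in the strongly diluted limit and with a number of patterns proportional to the connectivity. The connection probability depends on distance and has nonnegative Fourier coefficients. Koroutchev and Korutcheva conjectured that spatially asymmetric retrieval states require an asymmetry between the activities in learning and in retrieval. We show that two readings of this conjecture have opposite answers in equilibrium. If the activity is free, there are no such states at any load or temperature, replica symmetry breaking included. This is proved for states condensed on one pattern, and for the whole Gibbs measure when the code is unbiased. If the activity is clamped exactly at that of the patterns, every biased code has such states in an open region of loads and temperatures, provided the range is short enough. The region extends beyond the equilibrium retrieval boundary of the unstructured network. At zero temperature, for a very sparse code near capacity and a suitably narrow Gaussian connectivity, the clamped network retrieves one pattern on one arc, whose length we compute.
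\end{abstract}
{\bf Keywords:} neural networks, localized retrieval, Parisi formula\\
{\bf PACS:} 64.60.Cn, 84.35.+i, 75.10.Nr

\section{Introduction}

Roudi and Treves \cite{RT1} found that a threshold-linear associative network with short-range connections can retrieve a memory in a limited region of space. Koroutchev and Korutcheva \cite{KK1} observed such bumps, or spatially asymmetric states (SAS), with binary neurons, after pushing the activity of the network below that of the patterns. On the basis of a truncated replica-symmetric (RS) calculation and of simulations, they conjectured that this difference of activities is necessary. Their later paper \cite{KK2} reports no SAS at equal activities, whatever the sparsity. Roudi and Treves \cite{RT2} reached the same conclusion for units with values $0$ and $1$.

Absence of asymmetry can mean two things, which these works do not separate. The Hamiltonian may contain no term acting on the activity, or the activity may be held equal to that of the patterns. Our aim is to decide the conjecture in both senses, at extensive load.

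We place $N$ neurons $S_i=\pm1$ at the points $x_i=i/N$ of the ring $\mathbb R/\mathbb Z$. The entries $\eta_i^\mu\in\{0,1\}$ of the $p$ patterns are independent with mean $f\in(0,1)$. We put
\[
a=2f-1,\qquad \xi_i^\mu=(\eta_i^\mu-f)/\sqrt{f(1-f)},
\]
so that $a$ is the mean activity of a pattern on the $\pm1$ scale.

A \emph{kernel} is a continuous even probability density $w$ on the ring with Fourier coefficients $\lambda_k\ge0$. Positive eigenvalues are also assumed in \cite{KK1}. A wrapped Gaussian mixed with a constant is an example, and $w\equiv1$ gives the \emph{unstructured} network. We write $\lambda_*=\max_{k\ne0}\lambda_k<1$ and call $\rho=\int_{-1/2}^{1/2}|x|w(x)dx$ the range. The connections $c_{ij}=c_{ji}\in\{0,1\}$ are independent, with mean $cw_{ij}$, where $w_{ij}=w(x_i-x_j)$. The Hamiltonian is
\begin{equation}
H(S)=-\frac1{cN}\sum_{i<j}c_{ij}\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu S_iS_j .
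\end{equation}
All results concern the strongly diluted limit
\begin{equation}\label{limit}
N\to\infty,\qquad c\to0,\qquad cN\to\infty,\qquad p/(cN)\to\alpha\in(0,\infty).
\end{equation}

Let $Z(\Omega)=\sum_{S\in\Omega}e^{-\beta H(S)}$, with $\beta=1/T$. In the \emph{free} network all states are allowed. In the network \emph{clamped at} $u\in(-1,1)$, exactly $\lfloor(1+u)N/2\rfloor$ neurons are active. Equal activities means $u=a$. The order parameters are
\[
\hat m_k^\mu=\frac1N\sum_j\xi_j^\mu S_je^{2\pi ikx_j},\qquad
M=\sum_\mu\sum_k\lambda_k|\hat m^\mu_k|^2,\qquad
A=\sum_\mu\sum_{k\neq0}\lambda_k|\hat m^\mu_k|^2 .
\]
An event is \emph{typical} if its Gibbs probability tends to one in probability. The network \emph{retrieves} if $M\ge\delta$ is typical for some $\delta>0$, and it \emph{has SAS} if $A\ge\delta$ is. It \emph{has no SAS} if $A<\delta$ is typical for every $\delta>0$.

The calculation in \cite{KK1} keeps one condensed pattern. Accordingly, the \emph{one-pattern sector} is the set where $\sum_{\mu\ge2}\sum_k\lambda_k|\hat m_k^\mu|^2\le\sqrt c$. Statements about the sector refer to the Gibbs measure conditioned on it.

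To include metastable states we also need the free energy of a given profile $m(x)$. Cut the ring into $B=2^n$ equal blocks. Take the states of the sector for which the mean of $\xi_i^1S_i$ in each block is within $\delta$ of the mean of $m$ there. Let $\Sigma(m)$ be the limit of $N^{-1}\ln Z$ of this set as $N\to\infty$, $\delta\to0$ and $B\to\infty$, in this order. Its existence means that upper and lower limits in probability lead to the same value. Below, $\|m\|$ and $\Var\,m$ refer to the uniform measure on the ring.

\begin{theorem}\label{t1}
Let the kernel, $\alpha>0$ and $T>0$ be arbitrary.

(i) For every $a$, the one-pattern sector of the free network has no SAS. Moreover, $\Sigma(m)$ exists for continuous $m$ with $\max|m|<\sqrt{1-a^2}$, and on constants it does not depend on $w$. The map $v\mapsto\Sigma(\sqrt v)$ is concave, and
\begin{equation}\label{flatten}
\Sigma(m)\le\Sigma(\|m\|)-\tfrac\beta2(1-\lambda_*)\Var\,m .
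\end{equation}
If $m\geq0$ is not constant, $\Sigma$ increases strictly along the path $\sqrt{(1-t)m^2+t\|m\|^2}$, $0\le t\le1$. Such a profile is therefore not even a local maximum.

(ii) For $a=0$ the whole Gibbs measure has no SAS, whether the network is free or clamped at $u=0$. In its ground states, too, $A\to0$ in probability.
\end{theorem}

\begin{theorem}\label{t2}
Let $a\neq0$ and $u\ne0$, with $u=a$ allowed, and let $0<\kappa<1/(1-u^2)$. There is $T_c>0$ with the following properties for networks clamped at $u$.

(i) On the curve $\alpha=\kappa T^2$, the unstructured network retrieves for $T<T_c$, and $M<\delta$ is typical for every $\delta>0$ when $T>T_c$.

(ii) There are $\rho_0>0$ and a neighbourhood of $(\kappa T_c^2,T_c)$ in the $(\alpha,T)$ plane in which every network of range $\rho\le\rho_0$ has SAS.

This holds for the whole Gibbs measure and, with its own $T_c$, for the one-pattern sector.
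\end{theorem}

Thus \emph{at equal activities, SAS occur for some load, temperature and kernel if and only if $a\neq0$}. Since $M\ge A$, the short-range network also retrieves at points where the unstructured one does not.

The simulations in \cite{KK1,KK2} are made at $T=0$. There we can describe the bump completely for a very sparse code. Let $L=\ln(1/f)$ and $n_i=(1+S_i)/2$, and cut the ring into $\lceil L^6\rceil$ equal blocks. Let $\omega^\mu(x)$ be the mean of $(\eta_i^\mu-f)n_i/f$ over the block containing $x$. It is close to one where $n=\eta^\mu$. A state is \emph{$\delta$-close to a bump of length $\ell$} if, for some pattern $\mu_0$ and some arc $J$ of length $\ell$,
\[
\|\omega^{\mu_0}-1_J\|^2+\sum_{\mu\ne\mu_0}\|\omega^\mu\|^2\le\delta .
\]
Throughout, $z$ is a standard Gaussian variable.

\begin{theorem}\label{t3}
Fix $t>0$ and $\delta>0$. Clamp the network at $u=a$ and define $\alpha$ by $\mathbb P(z>\alpha^{-1/2})=tf$. If $f$ is small enough, then with probability tending to one all ground states are $\delta$-close to a bump of length $\ell$, where

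(i) $\ell=\max(1-t,0)$ if $w$ is the wrapped Gaussian of standard deviation $L^{-2}$;

(ii) $\ell=1$ for $t<1/e$ and $\ell=0$ for $t>1/e$, if $w\equiv1$.
\end{theorem}

Earlier rigorous work on overlap profiles treats the Kac--Hopfield model at vanishing load \cite{BGP}. The free energy at extensive load was recently found for the fully connected Hopfield model \cite{ABCHIM}, which has no geometry. The relation between symmetric dilution and the Sherrington--Kirkpatrick (SK) model with a ferromagnetic term goes back to \cite{WS}, and the latter model is analysed in \cite{Chen,Pei}.

Several of our tools are known. We use the Lindeberg method as in \cite{CH}, the Gaussian comparison for Kac spin glasses \cite{GT}, and the multi-species Parisi formula \cite{Pan,CIM}. The sign of the third derivative in Lemma \ref{ghs} is also used in \cite{Pei}. The substitution $v=m^2$ is familiar from sublinear elliptic equations \cite{DS}, and two-phase trial states come from Lebowitz and Penrose \cite{LP}.

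Section 2 reduces the network to a Gaussian model and proves Theorems \ref{t1} and \ref{t2}. Section 3 proves Theorem \ref{t3}. The last two sections interpret the results and state their limits.

\section{Analytical analysis}

We write ``whp'' for ``with probability tending to one'', and $o(N)$ is meant in probability. We put $\kappa=\alpha\beta^2$.

\subsection{Connectivity matrix}

Cut the ring into $B$ equal blocks, ignoring the rounding of $N/B$. We identify $\mathbb R^B$ with step functions and use the scalar product $\la\cdot,\cdot\ra$ of $L^2$ on the ring. Let $W$ be convolution with $w$ followed by block averaging, $I$ the identity, and $\Pi$ the projection on constants. Then $W$ is symmetric with nonnegative entries, $W1=1$, and as quadratic forms
\begin{equation}\label{order}
\Pi\le W\le\Pi+\lambda_*(I-\Pi)\le I .
\end{equation}

Let $m_b^\mu$ be the mean of $\xi_i^\mu S_i$ over block $b$, and let an overline denote a block mean. Since $p=o(N)$, the sample covariance matrix of the patterns in a block tends to the identity in operator norm \cite[Theorem 4.6.1]{Ver}. So, uniformly in real vectors $S$,
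\begin{equation}\label{bessel}
\sum_\mu(m^\mu_b)^2\le(1+o(1))\,\overline{S_i^2}.
\end{equation}
We have $\sum_k\lambda_k=w(0)$, so $\varphi(x)=(\sqrt{\lambda_k}e^{2\pi ikx})_k$ is continuous with values in $\ell^2$. Moreover $M=|N^{-1}\sum_iS_i\,\varphi(x_i)\otimes\xi_i|^2$, where $\xi_i=(\xi_i^\mu)_\mu$. Replace $\varphi$ by its block average $\varphi^B$ and apply (\ref{bessel}) to each coordinate of the difference. This gives
\begin{equation}\label{blocks}
\Big|\sqrt M-\Big(\sum_\mu\la m^\mu,Wm^\mu\ra\Big)^{1/2}\Big|
\le\big(\sup|\varphi-\varphi^B|+o(1)\big)\Big(\frac1N\sum_iS_i^2\Big)^{1/2}.
\end{equation}
In particular, $A$ differs from $\sum_\mu\la m^\mu,(W-\Pi)m^\mu\ra\le\sum_\mu\Var\,m^\mu$ by an error that vanishes uniformly in the state as $B\to\infty$.

\subsection{Hamiltonian}

With independent standard Gaussians $g_{ij}$, put
\[
-H^G(S)=\frac N2M(S)+\sqrt{\frac\alpha N}\sum_{i<j}g_{ij}\sqrt{w_{ij}}\,S_iS_j .
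\]
Let $X_W(S)$ be the centred Gaussian quadratic form with covariance $\frac{\kappa N}2\la Q,WQ\ra$, where $Q_b$ is the mean of $S_iS_i'$ over block $b$. The block model is
\[
Z_B(\Omega)=\sum_{S\in\Omega}\exp\Big[\frac{\beta N}2\sum_\mu\la m^\mu,Wm^\mu\ra+X_W(S)\Big].
\]

\begin{lemma}\label{red}
Let $\Omega$ be a nonempty set of states that depends only on the patterns.

(a) Replacing $H$ by $H^G$ changes $\ln Z(\Omega)$ and $\min_\Omega H$ by $o(N)$.

(b) There are constants $\varepsilon_B\to0$ such that $|\ln Z(\Omega)-\ln Z_B(\Omega)|\le\varepsilon_BN$ whp.

(c) Suppose $\Omega$ depends only on the first pattern, and restrict $Z$ further to the one-pattern sector. Then (b) holds with the terms $\mu\ge2$ deleted from $Z_B(\Omega)$.
\end{lemma}

\begin{proof}
(a) Put $K=cN$ and $G_{ij}=\xi_i\cdot\xi_j$, and condition on the patterns. The couplings $c_{ij}G_{ij}/K$ are independent. Their means are $w_{ij}G_{ij}/N$ and contribute $NM/2+O(p)$ to $-H$. Their variances are
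\[
v_{ij}=w_{ij}(1-cw_{ij})G_{ij}^2/(NK).
\]
The sum of their third absolute central moments has expectation $O(N^2cp^{3/2}K^{-3})=O(NK^{-1/2})$. The first three derivatives of $\ln Z(\Omega)$ in one coupling are bounded by constants. Replacing the couplings one at a time by Gaussians with the same means and variances therefore changes the conditional mean of $\ln Z(\Omega)$ by $o(N)$. Its conditional variance is $O(N)$ in each model, by the Efron--Stein inequality.

By Gaussian interpolation, changing the variances from $v_{ij}$ to $v'_{ij}$ changes the conditional mean by at most
\begin{equation}\label{interp}
\beta^2\max_{\tau\in\{\pm1\}^N}\Big|\sum_{i<j}(v_{ij}-v'_{ij})\tau_i\tau_j\Big| .
\end{equation}
Dropping the factor $1-cw_{ij}$ costs $O(cN)$. To reach $v'_{ij}=\alpha w_{ij}/N$, it then suffices that the matrix $\Delta_{ij}=w_{ij}(G_{ij}^2/p-1)1_{i\ne j}$ have norm $o(N)$. The vector $(G_{12},G_{23},G_{34},G_{41})/\sqrt p$ converges, with all moments, to four independent standard Gaussians. Hence the terms of $\E\,\mathrm{Tr}\,\Delta^4$ with four distinct indices tend to zero uniformly. The other $O(N^3)$ terms are bounded, so $\E\,\mathrm{Tr}\,\Delta^4=o(N^4)$.

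The claim on minima follows by taking $\beta$ large in $0\le\ln Z(\Omega)+\beta\min_\Omega H\le N\ln2$.

(b) Use (\ref{blocks}) for $M$, and (\ref{interp}) with the uniform continuity of $w$ for the noise.

(c) In the sector, the terms $\mu\ge2$ contribute $o(N)$ to $H^G$. Once they are deleted, the Gibbs measure on $\Omega$ is independent of those patterns. For fixed $S$, the sum defining the sector has mean at most $pw(0)/N=O(c)$. By Markov's inequality the sector is typical for this measure, and the restriction can be removed.
\end{proof}

We will use two more facts.

\emph{Comparison.} The processes $X_I$, $X_W$ and $X_\Pi$ have equal variances, and their covariances are ordered by (\ref{order}). Gaussian interpolation and concentration show that, up to $o(N)$, replacing $X_W$ by $X_I$ lowers $\ln Z_B(\Omega)$, and replacing it by $X_\Pi$ raises it.

\emph{Rounding.} The exponent of $Z_B$ is a quadratic form whose matrix has bounded norm whp. Flipping $\delta N$ neurons changes it by $O(\sqrt\delta)N$, and the number of such flips is $e^{O(\delta\ln(1/\delta))N}$. So lower bounds for states with activity within $\delta$ of $u$ carry over, as $\delta\to0$, to the clamped network.

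\subsection{Parisi solution}

Let $h=(h_b)$ be integrable random variables, and give each neuron of block $b$ an independent copy $h_i$ of $h_b$. Since $W\ge0$, the multi-species Parisi formula states that $N^{-1}\E\ln\sum_S\exp(X_W+\sum_ih_iS_i)$ converges to
\begin{equation}\label{parisi}
F_W(h)=\inf_\pi\Big[\frac1B\sum_b\E\,\Phi_{\pi,b}(h_b)+C_\pi\Big].
\end{equation}
Here $\pi$ consists of an integer $n$, numbers $0<\zeta_0<\dots<\zeta_{n-1}<1$, and vectors $0=q_0\le\dots\le q_n=1$ in $\mathbb R^B$. The constant is
\[
C_\pi=-\frac\kappa4\sum_l\zeta_l\big(\la q_{l+1},Wq_{l+1}\ra-\la q_l,Wq_l\ra\big).
\]
The function $\Phi_{\pi,b}$ is obtained from $\ln2\cosh$ by applying, for $l=n-1,\dots,0$, the maps
\begin{equation}\label{step}
\Phi\mapsto\zeta^{-1}\ln\E\,e^{\zeta\Phi(\,\cdot\,+z\sqrt t)},\qquad \zeta=\zeta_l,\quad t=\kappa\,(Wq_{l+1}-Wq_l)_b .
\end{equation}
This is \cite[Theorem 1]{Pan}; fields depending on the species are covered by \cite[Theorem 1.1]{CIM}. For fields with finitely many values, the species are the pairs formed by a block and a value. General fields follow because both sides are $1$-Lipschitz in the Wasserstein distance between the laws of the fields.

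For $B=1$ we write $F$ and $\Phi_\pi$. Then $F_I(h)$ is the mean of the $F(h_b)$, and $F_\Pi(h)$ is $F$ of the field in a uniformly chosen block.

\begin{lemma}\label{ghs}
Each $\Phi=\Phi_{\pi,b}$ is even, satisfies $0<\Phi''\le1-\Phi'^2$, and has $\Phi'''\le0$ on $[0,\infty)$. In particular $v\mapsto\Phi(\sqrt v)$ is increasing and concave.
\end{lemma}

\begin{proof}
The properties hold for $\ln2\cosh$. Let $U(t,x)$ be the image of $\Phi$ under (\ref{step}). It is even in $x$, and its $x$-derivatives are bounded. Under the Gaussian law tilted by $e^{\zeta\Phi}$, we have $U_x=\E\Phi'$ and $U_{xx}=\E\Phi''+\zeta\,\Var\,\Phi'$. This gives $0<U_{xx}\le1-U_x^2$.

From $2U_t=U_{xx}+\zeta U_x^2$, the function $V=U_{xxx}$ satisfies
\[
V_t=\tfrac12V_{xx}+\zeta U_xV_x+3\zeta U_{xx}V,\qquad V(t,0)=0 .
\]
The maximum principle on the half-line preserves $V\le0$. Finally, $\Phi'$ is concave on $[0,\infty)$ and vanishes at $0$, so $\Phi'(x)/x$ is nonincreasing there.
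\end{proof}

In the next lemma, $\xi=(\xi^\mu)_\mu$ denotes the pattern entries at one neuron.

\begin{lemma}\label{ld}
(a) Let $Y=e\cdot\xi$ for a fixed finitely supported unit vector $e$. The function $G(R,y)=F_W((R_b+y_bY)_b)$ is convex and differentiable. Let $(u,m)$ be its gradient at $(R,y)$. The sum of $e^{X_W}$ over the states whose block means of $S_i$ and $Y_iS_i$ are within $\delta$ of $u$ and $m$ equals
\[
\exp N\big[G(R,y)-\la R,u\ra-\la y,m\ra+O(\delta)+o(1)\big].
\]
The same holds with $R$ and $u$ omitted.

(b) With the supremum taken over $v=(v_b)\in(\mathbb R^p)^B$,
\[
\frac1N\ln\sum_S\exp\Big[\frac{\beta N}2\sum_\mu\|m^\mu\|^2+X_\Pi\Big]
\le\sup_v\Big[F_\Pi((v_b\cdot\xi)_b)-\frac{\|v\|^2}{2\beta}\Big]+o(1).
\]
For $B=1$ and states clamped at $u$, the term $F_\Pi$ may be replaced by $\inf_R[F(R+v\cdot\xi)-Ru]$.
\end{lemma}

\begin{proof}
For bounded $R_b$ and $|v_b|$, the fields $R_b+v_b\cdot\xi_i$ are independent and uniformly sub-Gaussian. The logarithm of the partition function is $1$-Lipschitz in each of them. Martingale and Gaussian concentration show that it deviates from its mean by $\varepsilon N$ with exponentially small probability. The convergence to (\ref{parisi}) is uniform over these fields, whose laws form a relatively compact set in the Wasserstein distance.

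(a) The function $G$ is a limit of convex functions. By Lemma \ref{ghs} it is also an infimum of functions with uniformly bounded Hessians. Hence it is differentiable. The exponential Chebyshev inequality then shows that the block means concentrate at $(u,m)$ in the presence of the fields. On the stated set, the field term equals $N[\la R,u\ra+\la y,m\ra+O(\delta)]$.

(b) We have $\beta|m_b|^2/2=\max_{v_b}[v_b\cdot m_b-|v_b|^2/2\beta]$, and by (\ref{bessel}) we may take $|v_b|\le2\beta$. Restricting $v$ to a $\delta$-net costs at most $\delta^2/2\beta$. The net has $e^{O(p)}=e^{o(N)}$ points, so a union bound applies.

In the clamped case, add $R(\sum_iS_i-Nu)=O(1)$ to the exponent, with the best $R$ for each point of the net. These $R$ are bounded, since $F(R+v\cdot\xi)\ge|R|$ and $|u|<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
We first treat the Gibbs measure, both in the sector and for $a=0$. Put
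\[
P_*=\sup_y\,[F(y\xi^1)-y^2/2\beta].
\]
Replace $X_W$ by $X_I$ and apply Lemma \ref{ld}(a) with the field $y\xi^1$ in every block. The overlap $m$ is then constant, and $\beta m^2/2-ym\ge-y^2/2\beta$. Hence $\ln Z_B\ge NP_*-o(N)$. For $a=0$ the function $F(R+y\xi^1)$ is even in $R$, so these states have activity zero. By rounding, the bound also holds for the network clamped at $0$.

For the upper bound, Lemma \ref{ghs} and Jensen's inequality give
\[
\frac1B\sum_b\E\,\Phi_\pi(v_b\cdot\xi)\le\E\,\Phi_\pi(\|v\|\xi^1).
\]
In the sector the $v_b$ are scalars, by Lemma \ref{red}(c), and we average over $b$ at fixed $\xi^1$. For $a=0$ we average over $b$ and $\xi$ together and use $|\xi^1|=1$. The inequality holds for every $\pi$, so the supremum in Lemma \ref{ld}(b) is at most $P_*$.

By (\ref{order}), $\la m,Wm\ra\le\|m\|^2-(1-\lambda_*)\Var\,m$. Replacing $X_W$ by $X_\Pi$ and letting $B\to\infty$ in Lemma \ref{red}, we obtain
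\begin{equation}\label{nosas}
\ln Z(A\ge\delta)\le\ln Z-\tfrac12\beta(1-\lambda_*)\delta N+o(N).
\end{equation}
So there are no SAS. Dividing (\ref{nosas}) by a large $\beta$ shows that whp no ground state has $A\ge\delta$.

We now turn to $\Sigma$. For $m\in\mathbb R^B$ with $\max|m_b|<\sqrt{1-a^2}=\E|\xi^1|$, put
\[
s_W(m)=\inf_y\,[F_W((y_b\xi^1)_b)-\la y,m\ra],\qquad
\Sigma_B(m)=s_W(m)+\tfrac\beta2\la m,Wm\ra .
\]
Since $F_W\ge\la|y|,1\ra\,\E|\xi^1|$, the infimum is attained and $0\le s_W\le\ln2+\kappa/4$.

By Lemma \ref{ghs}, the function $\phi(y)=\E\Phi_{\pi,b}(y\xi^1)$ is increasing and concave in $y^2$. It is thus the infimum of a family of parabolas $d_r+ry^2/2$ with $r>0$, and
\[
\inf_y\,[\phi(y)-ym_b]=\inf_r\,[d_r-m_b^2/2r].
\]
The infima over $y$ and $\pi$ commute. Therefore $s_W$ is an infimum of affine functions of $v=(m_b^2)_b$, and is concave in $v$. The term $\la\sqrt v,W\sqrt v\ra$ is a nonnegative combination of geometric means and is concave as well.

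Next, $s_I\le s_W\le s_\Pi$. On constants, restricting to constant $y$ gives $s_\Pi\le s_I$, so the three agree there and do not depend on $B$ or $w$. The function $s_\Pi$ is symmetric in the blocks and concave in $v$. Hence $s_W(m)\le s_\Pi(\|m\|)$, and (\ref{flatten}) holds for $\Sigma_B$.

Let $m$ now be continuous, with block average $m^B$. By Lemmas \ref{red}(c) and \ref{ld}(a), the quantity defining $\Sigma(m)$ is whp within $\varepsilon_B+O(\delta)$ of $\Sigma_B(m^B)$. Refining the blocks shrinks the set of states, so
\[
\Sigma_{B'}(m^{B'})\le\Sigma_B(m^B)+\varepsilon_B+\varepsilon_{B'}\qquad(B'>B).
\]
The bounded sequence $\Sigma_B(m^B)$ therefore converges. The functions $s_W$ are bounded and concave in $m$, so on each smaller cube they are Lipschitz in the maximum norm, uniformly in $B$. We may thus replace $m^B$ by the values of $m$ at the block centres. Concavity in $v$ and (\ref{flatten}) then pass to the limit.

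Along the stated path the norm is constant. So $\Sigma$ is concave in $t$ and has its unique maximum at $t=1$, which makes it strictly increasing.
\end{proof}

\subsection{RS solution}

We now clamp the activity. By the symmetry $S\to-S$ we may take $u>0$.

Let $\mathcal Y$ be the closure of the set of laws of $e\cdot\xi$, over finitely supported unit vectors $e$. For the one-pattern sector, let $\mathcal Y$ consist of the law of $\xi^1$ alone. In both cases $\mathcal Y$ is compact, and its members are uniformly sub-Gaussian with mean $0$ and variance $1$. Put
\[
\Psi(u,y,Y)=\inf_R\,[F(R+yY)-Ru],\qquad
P(u)=\sup_{y\in\mathbb R,\,Y\in\mathcal Y}\Big[\Psi(u,y,Y)-\frac{y^2}{2\beta}\Big],
\]
and write $\Psi_0(u)$ for the value at $y=0$. The function $\Psi$ depends on $\alpha$ and $T$ only through $\kappa$. Both $\Psi$ and $P$ are continuous in all parameters.

By Lemma \ref{ld} and rounding, $N^{-1}\ln Z\to P(u)$ for the unstructured network. For any kernel, comparison with $X_\Pi$ then gives
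\begin{equation}\label{flat}
N^{-1}\ln Z(A\le\delta)\le P(u)+\beta\delta/2+o(1).
\end{equation}
On the other hand, if $u_0,u_1\in(-1,1)$ and $u_0+u_1=2u$, then for all $y$ and $Y$
\begin{equation}\label{split}
N^{-1}\ln Z\ge\frac12\Psi_0(u_0)+\frac12\Big[\Psi(u_1,y,Y)-\frac{y^2}{2\beta}\Big]-\frac{\beta\rho}2-o(1).
\end{equation}

To prove (\ref{split}), it is enough to take $Y=e\cdot\xi$. Let $B$ be even and replace $X_W$ by $X_I$. Apply Lemma \ref{ld}(a) with a field $R+yY$ on a half $J$ of the ring and a constant field on the other half. Choose the constants to attain $\Psi(u_1,y,Y)$ and $\Psi_0(u_0)$. The activities are then $u_1$ and $u_0$, and the overlap with $Y$ is $m1_J$ for some $|m|\le1$. By the Cauchy--Schwarz inequality, up to $O(\delta)$,
\[
\sum_\mu\la m^\mu,Wm^\mu\ra\ge m^2\la1_J,W1_J\ra=m^2(\tfrac12-\rho).
\]
Now use $\beta m^2/2-ym\ge-y^2/2\beta$ and rounding.

We will show that (\ref{split}) beats (\ref{flat}) at the retrieval boundary. For this we need the RS solution. Put
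\[
\Phi_q(x)=\E\ln2\cosh(x+z\sqrt{\kappa q}),\qquad
\mathcal P(R,q)=\E\Phi_q(R+yY)-Ru+\frac\kappa4(1-q)^2 .
\]
The third derivative of $\ln\cosh$ is odd and negative on $(0,\infty)$. Gaussian convolution preserves this, so $\Phi_q'''<0$ on $(0,\infty)$.

\begin{lemma}\label{rs}
Let $\kappa(1-u^2)<1$. For every $y$ and $Y$, the function $\mathcal P$ has a unique minimizer in $\mathbb R\times[0,1]$. It is interior and nondegenerate, and $\Psi(u,y,Y)=\min\mathcal P$.
\end{lemma}

\begin{proof}
Let $\tau=\tanh(R+yY+z\sqrt{\kappa q})$. Then $\mathcal P_R=\E\tau-u$ and $\mathcal P_q=\frac\kappa2(q-\E\tau^2)$. The second derivatives are
\[
\mathcal P_{RR}=\E(1-\tau^2),\qquad \mathcal P_{Rq}=-\kappa\,\E\tau(1-\tau^2),
\]
\[
\mathcal P_{qq}=\tfrac\kappa2\big[1-\kappa\,\E(1-\tau^2)^2\big]+\kappa^2\,\E\tau^2(1-\tau^2).
\]
For each $q$, the minimum in $R$ is at the unique point $R(q)$ with $\E\tau=u$. There $\E(1-\tau^2)^2\le1-u^2$, and the Cauchy--Schwarz inequality gives
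\[
\mathcal P_{qq}-\mathcal P_{Rq}^2/\mathcal P_{RR}\ge\tfrac\kappa2[1-\kappa(1-u^2)]>0 .
\]
So $q\mapsto\mathcal P(R(q),q)$ is strictly convex. Its slope is negative at $0$ and positive at $1$. This proves the claims about the minimizer $(R,q)$.

It remains to exclude replica symmetry breaking. For $B=1$, formula (\ref{parisi}) is the infimum of $\E\Phi_\zeta(0,h)-\frac\kappa2\int_0^1t\zeta(t)dt$ over distribution functions $\zeta$ on $[0,1]$, where $\Phi_\zeta$ solves the Parisi equation. By \cite{AC},
\[
\Phi_\zeta(0,x)=\max_v\E\Big[\ln2\cosh\Big(x+\kappa\int_0^1\zeta v\,dt+\sqrt\kappa\,\mathcal B_1\Big)-\frac\kappa2\int_0^1\zeta v^2dt\Big],
\]
over progressively measurable $|v|\le1$, with $\mathcal B$ a Brownian motion. The optimal control is $\partial_x\Phi_\zeta$ along the controlled path.

Let $\tau_t$ be the optimal control for $\zeta_*=1_{[q,1]}$ and $x=R+yY$. It is a martingale, $\tau_1$ is the hyperbolic tangent of the endpoint, and $d\tau_t=\sqrt\kappa\,\partial_x^2\Phi_{\zeta_*}d\mathcal B_t$. Use this control for another $\zeta$, and bound $\ln\cosh$ below by its tangent at the old endpoint. The Parisi functional at $\zeta$ then exceeds its value at $\zeta_*$ by at least
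\[
\frac\kappa2\int_0^1(\zeta-\zeta_*)(\E\tau_t^2-t)\,dt .
\]
We have $\E\tau_t=u$, $\E\tau_q^2=q$ and $0\le\partial^2_x\Phi_{\zeta_*}\le1-\tau_t^2$. So $\E\tau_t^2$ has slope at most $\kappa(1-u^2)<1$, and the integrand is nonnegative.

Hence $F(R+yY)-Ru=\mathcal P(R,q)$. As a function of $R$, the left side is convex and lies below $\mathcal P(\cdot,q)$. It touches $\mathcal P(\cdot,q)$ at a stationary point, and so it is minimal there.
\end{proof}

By uniqueness of the minimizer, $\partial_u\Psi=-R$ and $\partial_y\Psi=\E Y\tau$. Let $(R_0,q_0)$ be the minimizer at $y=0$; since $u>0$, we have $R_0>0$. Define
\begin{equation}\label{tc}
T_c=\sup_{y\ne0,\;Y\in\mathcal Y}\frac{2[\Psi(u,y,Y)-\Psi_0(u)]}{y^2}.
\end{equation}
The next lemma is the central step. It says that retrieval sets in discontinuously, and that the two coexisting states need different fields to keep the same activity.

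\begin{lemma}\label{jump}
Let $a\ne0$, $u>0$ and $\kappa(1-u^2)<1$. The supremum (\ref{tc}) is positive and is attained at some $(y,Y)$ with $y\neq0$. The corresponding minimizer $(R_1,q_1)$ satisfies $R_1>R_0$.
\end{lemma}

\begin{proof}
Write $G=\Psi-\Psi_0$. The trial point $(R_0,q_0)$ gives, uniformly in $Y$,
\[
G\le|y|,\qquad G\le\tfrac12\Phi_{q_0}''(R_0)y^2+O(|y|^3).
\]
For $Y=\xi^1$ the minimizer moves by $O(y^2)$, by the implicit function theorem and $\E Y=0$. Therefore
\[
G=\tfrac12\Phi''_{q_0}(R_0)\,y^2+\tfrac16\Phi'''_{q_0}(R_0)\,\E(\xi^1)^3\,y^3+O(y^4).
\]
The cubic coefficient is nonzero, because $R_0>0$ and $a\neq0$. So $T_c>\Phi''_{q_0}(R_0)>0$. Maximizing sequences thus stay away from $y=0$ and from infinity, and the supremum is attained.

Let $\Gamma$ be the Legendre transform of $\Phi_{q_1}$, and put $V=\Phi_{q_1}'(R_1+yY)$. This variable is not constant, and
\[
\E V=u,\qquad \Gamma'(V)=R_1+yY .
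\]
We prove that $R_0\le\Gamma'(u)<R_1$.

For the first inequality, let $Q(v)=\E\tanh^2(\Gamma'(v)+z\sqrt{\kappa q_1})$. Its derivative is twice the mean of $\tanh s$ under the density proportional to
\[
\cosh^{-2}(s)\,\exp[-(s-\Gamma'(v))^2/2\kappa q_1].
\]
This mean increases with $\Gamma'(v)$, so $Q$ is convex. Hence $q_1=\E Q(V)\ge Q(u)$. At $y=0$, the strictly convex function $\mathcal P(R(q),q)$ has slope $\frac\kappa2(q_1-Q(u))\ge0$ at $q_1$. Thus $q_1\ge q_0$. Since $\partial_q\Phi_q'=\frac\kappa2\Phi_q'''<0$ on $(0,\infty)$, we get $\Phi'_{q_1}(R_0)\le u$, that is, $R_0\le\Gamma'(u)$.

For the second inequality, stationarity of $G/y^2$ gives
\[
2G=y\,\E YV=\E V\Gamma'(V)-R_1u .
\]
With $C=\kappa(1-q_1)^2/4$, it follows that $\Psi=2G-\E\Gamma(V)+C$. Using $q_1$ as a trial value at $y=0$ gives $\Psi_0\le-\Gamma(u)+C$. Subtracting, we find $G\le\E\Gamma(V)-\Gamma(u)$, and so
\[
R_1u\ge\E[V\Gamma'(V)-2\Gamma(V)]+2\Gamma(u).
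\]
The function $v\Gamma'(v)-2\Gamma(v)$ has second derivative $v\Gamma'''(v)$. This is positive for $v\ne0$, because $\Gamma'''=-\Phi_{q_1}'''/(\Phi_{q_1}'')^3$ at corresponding points. The strict Jensen inequality yields $R_1u>u\Gamma'(u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
(i) Along the curve, $\kappa$ is fixed. For $T<T_c$ we have $P(u)>\Psi_0(u)$, while $N^{-1}\ln Z(M\le\delta)\le\Psi_0(u)+\beta\delta/2+o(1)$. So the network retrieves.

For $T\ge T_c$ we have $P(u)=\Psi_0(u)$. If $T>T_c$, comparison with the model at $\beta_c=1/T_c$ bounds the Gibbs probability of $M\ge\delta$ by $\exp[-(\beta_c-\beta)\delta N/2+o(N)]$.

(ii) At $T=T_c$, with $(y,Y)$ from Lemma \ref{jump},
\[
P(u)=\Psi_0(u)=\Psi(u,y,Y)-y^2/2\beta .
\]
Take $u_1=u-\varepsilon$ and $u_0=u+\varepsilon$. Since $\partial_u\Psi=-R$, the first two terms on the right of (\ref{split}) add up to
\[
P(u)+\tfrac12\varepsilon(R_1-R_0)+o(\varepsilon).
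\]
Fix $\varepsilon>0$ for which this exceeds $P(u)$. By continuity, the excess is at least some $d>0$ in a compact neighbourhood of the point $(\alpha,T)$. Choose $\rho_0$ and $\delta$ with $\beta\rho_0\le d/2$ and $\beta\delta\le d/2$ there. By (\ref{flat}) and (\ref{split}), the Gibbs probability of $A\le\delta$ is at most $e^{-dN/2+o(N)}$.
\end{proof}

\section{Zero temperature}

This section proves Theorem \ref{t3}. We take $B=\lceil L^6\rceil$ and note that $\alpha\sim1/(2L)$ as $f\to0$. The limit (\ref{limit}) is taken first, at fixed small $f$. All estimates hold whp, uniformly over clamped states, with constants that depend only on $t$.

\subsection{Energy of a sparse state}

Substitute $S=2n-1$ in $H^G$. For both kernels, $w(0)=O(L^2)$ and $\sup|\varphi-\varphi^B|^2\le\|w''\|_\infty B^{-2}=O(L^{-6})$. The constant state has $M\to0$. So (\ref{bessel}) and (\ref{blocks}), applied to $n$, give
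\[
\tfrac12M(S)=2f\Big[\sum_\mu\la\omega^\mu,W\omega^\mu\ra+O(L^{-3})\Big].
\]

The noise splits into a constant, a term linear in $n$, and a quadratic term. The quadratic term has variance $O(Nw(0)f^2)$, and there are at most $e^{Nf(L+1)}$ states. It is therefore uniformly $O(N(fL)^{3/2})$.

The linear term is $2\sqrt\alpha\sum_iz_in_i$, with $z_i=-N^{-1/2}\sum_{j\ne i}g_{ij}\sqrt{w_{ij}}$ and $g_{ji}=g_{ij}$. The covariance of $(z_i)$ is a multiple $1+o(1)$ of the identity plus the nonnegative definite matrix $(w_{ij}/N)$, of trace $w(0)$. At a cost $o(N)$, we may thus take the $z_i$ to be independent standard Gaussians. Up to a constant,
\[
-\frac{H^G}{2fN}=\mathcal E(n)+O(L^{-3}),\qquad
\mathcal E(n)=\sum_\mu\la\omega^\mu,W\omega^\mu\ra+\frac{\sqrt\alpha}{fN}\sum_iz_in_i .
\]

Define $z(r)$ by $\mathbb P(z>z(r))=rf$. By the law of large numbers, the $rfN$ largest $z_i$ contribute to $\mathcal E$ the amount
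\[
\Lambda(r)=\frac{\sqrt\alpha}f\,\E[z;\,z>z(r)] .
\]
Gaussian tail asymptotics give $z(r)=\alpha^{-1/2}+\sqrt\alpha\,(\ln(t/r)+o(1))$ as $f\to0$. Hence
\begin{equation}\label{tail}
\Lambda(r)=r+\alpha\gamma(r)+o(\alpha),\qquad \gamma(r)=r\,(1+\ln(t/r)).
\end{equation}
The expansion is uniform on $[0,1]$, since $\Lambda$ is concave and $\gamma$ is continuous.

\begin{lemma}\label{sparse}
For $\chi$ with values in $[0,1]$, put $D(\chi)=\la\chi,w*(1-\chi)\ra$.

(a) For every $\theta\in[0,1]$,
\[
\max\mathcal E\ge\theta+\Lambda(1-\theta)-\rho\,1_{0<\theta<1}-O(L^{-3}).
\]

(b) For every state there are $\theta\in[0,1]$ and step functions $0\le\chi^\mu\le1$, with means $\theta_\mu$, such that $\sum_\mu\theta_\mu=\theta+O(L^{-3})$, $\sum_\mu\|\omega^\mu-\chi^\mu\|^2=O(L^{-6})$, and
\[
\mathcal E(n)\le\theta+\Lambda(1-\theta)-\frac34\sum_\mu D(\chi^\mu)+O(L^{-3}).
\]
\end{lemma}

\begin{proof}
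(a) Activate the neurons with $\eta_i^1=1$ in an arc $J$ of length $\theta$. Complete the required number with the largest $z_i$ among the other neurons. If $\theta=1$, correct $o(N)$ neurons instead. The noise contributes at least $(1-f)\Lambda(1-\theta)-o(1)$.

Up to $O(fB)$, the function $\omega^1$ is at least the block average of $1_J$. So $\la\omega^1,W\omega^1\ra\ge\la1_J,w*1_J\ra-O(1/B)$. The last scalar product is at least $\theta-\rho$, and equals $\theta$ for $\theta\in\{0,1\}$.

(b) Put $\varepsilon=L^{-6}$ and work in one block. Let $\nu=\overline{n_i}/f\le2B$. By (\ref{bessel}), $\sum_\mu(\omega^\mu)^2\le\nu$. Call a pattern \emph{large} in this block if $\omega^\mu>\varepsilon$. There are at most $k=2B/\varepsilon^2$ large patterns. The others, called \emph{small}, have $|\omega^\mu|\le\varepsilon$, because $\omega^\mu\ge-f\nu$.

\emph{Small patterns.} Let $U_i=\sum_{\rm small}\omega^\mu(\eta_i^\mu-f)$. Then
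\[
\sum_{\rm small}(\omega^\mu)^2=f^{-1}\,\overline{n_iU_i}\le2\varepsilon\nu+f^{-1}\,\overline{(U_i-2\varepsilon)_+}.
\]
By the net argument of Lemma \ref{ld}, the last block mean is within $o(1)$ of its expectation, uniformly over bounded coefficient vectors. For fixed coefficients as above and $s=3L/(4\varepsilon)$,
\[
\E e^{sU}\le\exp\big(fs^2e^{s\varepsilon}\nu/2\big)\le2,\qquad
\E(U-2\varepsilon)_+\le2f^{3/2}/s .
\]
Hence $\sum_{\rm small}(\omega^\mu)^2\le2\varepsilon\nu+\sqrt f$. The mean of $\nu$ over the blocks is $1+o(1)$.

\emph{Large patterns.} The \emph{cell} $C_\mu$ of a large pattern consists of the neurons of the block that are active in $\eta^\mu$ and in no other large pattern. The set of large patterns can be chosen in polynomially many ways, so the laws of large numbers below hold for all choices at once. The cell contains a fraction $1-O(kf)$ of the block's neurons with $\eta_i^\mu=1$.

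Let $\chi^\mu$ be the fraction of $C_\mu$ that is active in $n$, and put $\chi^\mu=0$ for small patterns. For large patterns, $\omega^\mu=\chi^\mu+O(kf)$. Let $\theta$ be the fraction of all active neurons that lie in cells. The first two claims follow, and so does
\[
\sum_\mu\la\omega^\mu,W\omega^\mu\ra=\theta-\sum_\mu D(\chi^\mu)+O(L^{-3}).
\]

\emph{Noise.} The active neurons outside the cells contribute at most $\Lambda(1-\theta)+o(1)$. Inside a cell, use $\sqrt\alpha z_in_i\le n_i/8+(\sqrt\alpha z_i-1/8)_+$. Use also the same inequality for $1-n_i$ and $-z_i$, together with $\sum_{C_\mu}z_i=o(N)$. Since $\E(\sqrt\alpha z-1/8)_+\le e^{-1/(128\alpha)}<f^{1/70}$, we get
\[
\frac{\sqrt\alpha}{|C_\mu|}\sum_{i\in C_\mu}z_in_i\le\frac18\min(\chi^\mu,1-\chi^\mu)+f^{1/70}\le\frac14\chi^\mu(1-\chi^\mu)+f^{1/70}.
\]
All cells together therefore contribute at most $\frac14\sum_\mu\la\chi^\mu,1-\chi^\mu\ra+O(kf^{1/70})$. Finally, $\la\chi,1-\chi\ra\le D(\chi)$ because $W\le I$.
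\end{proof}

\subsection{Form of the bump}

\begin{proof}[Proof of Theorem \ref{t3}]
We show that, for small $f$, every state within $fL^{-3}N$ of the minimum of $H^G$ is $\delta$-close to the stated bump. The set of states that are not $\delta$-close depends only on the patterns. Lemma \ref{red}(a) then implies that whp it contains no ground state of $H$. It suffices to consider a sequence of such near-minimizers with $f\to0$, passing to subsequences as needed.

(i) Write $\sigma=L^{-2}$, so that $\rho\sim\sqrt{2/\pi}\,\sigma=o(\alpha)$. By Lemma \ref{sparse} and (\ref{tail}), $\gamma(1-\theta)$ tends to the maximum of $\gamma$ on $[0,1]$. This maximum is attained only at $\min(t,1)$, so $\theta\to\max(1-t,0)$. For $t\ge1$ we are done, since $\|\chi^\mu\|^2\le\theta_\mu$.

Let $t<1$. Using the same $\theta$ in both parts of Lemma \ref{sparse} gives
\begin{equation}\label{budget}
\sum_\mu D(\chi^\mu)\le(4/3+o(1))\rho .
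\end{equation}
The kernel is symmetric decreasing. By the rearrangement inequality on the circle \cite{BT}, the indicator of an arc minimizes $D$ among functions with values in $[0,1]$ and a given mean $\vartheta$. Thus
\[
D(\chi)\ge\int w(x)\min(|x|,\vartheta,1-\vartheta)\,dx .
\]
For suitable constants $C_1,C_2$, this is at least $0.9\rho$ when $C_1\sigma\le\vartheta\le1-t/2$, and at least $\vartheta/C_2$ when $\vartheta\le C_1\sigma$. By (\ref{budget}), at most one pattern has $\theta_\mu\ge C_1\sigma$, and the others have total mean $O(\sigma)$. So a single function $\chi=\chi^{\mu_0}$ has mean tending to $1-t$.

It remains to see that $\chi$ approaches one arc. Cut the ring into $\lceil1/\sigma\rceil$ equal intervals, and let $\chi_j$ be the means of $\chi$ on them. At distances up to $2\sigma$, the kernel is at least a constant times $1/\sigma$. So (\ref{budget}) gives
\[
\sum_{|j-j'|\le1}\chi_j(1-\chi_{j'})=O(1).
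\]
The intervals with $\chi_j>1/2$ therefore form $O(1)$ arcs, whose indicator is within $O(\sigma)$ of $\chi$ in $L^1$. Along a subsequence, $\chi$ converges to the indicator of a finite union of arcs.

Suppose this union has two or more components. Cut the ring at two points, chosen uniformly in the middle halves of two different gaps, and write $\chi=\chi'+\chi''$ accordingly. Two points at a small distance $|x|$ are separated with probability $O(|x|)$, and only if they lie in a gap, where $\chi\to0$ in $L^1$. Distances of order one carry weight $o(\rho)$. So some cut has $\la\chi',w*\chi''\ra=o(\rho)$, and
\[
D(\chi)=D(\chi')+D(\chi'')-2\la\chi',w*\chi''\ra\ge(1.8-o(1))\rho .
\]
This contradicts (\ref{budget}).

(ii) Now $D(\chi^\mu)=\theta_\mu(1-\theta_\mu)$. Lemma \ref{sparse}, with $\theta\in\{0,1\}$ in part (a), gives
\[
\alpha\gamma(1-\theta)-\frac34\sum_\mu\theta_\mu(1-\theta_\mu)\ge\alpha\max(\gamma(0),\gamma(1))-o(\alpha).
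\]
The sum is thus $O(\alpha)$, so either $\theta\to0$ or one of the $\theta_\mu$ tends to $1$. Since $\gamma(0)=0$ and $\gamma(1)=1+\ln t$, the same inequality selects the first case for $t>1/e$ and the second for $t<1/e$.
\end{proof}

\section{Discussion}

The argument against bumps at equal activities \cite{RT2} is that neurons silenced outside the bump must be compensated by higher rates inside it, which binary neurons cannot supply. Theorem \ref{t3} exhibits another source of compensation. Crosstalk activates neurons that do not belong to the pattern. For $t<1$ these take a fraction $t$ of the allowed activity, and the remainder retrieves the pattern on a fraction $1-t$ of the ring.

The unstructured network cannot divide its activity in this way, and its ground state loses the memory abruptly at $t=1/e$. Its equilibrium capacity is therefore smaller: the critical values of $1/\alpha$ differ by $2+o(1)$, both being asymptotic to $2\ln(1/f)$. This does not conflict with the drop of capacity reported in \cite{KK1}, which compares different activity constraints.

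For $a=0$, the proof of Theorem \ref{t1} shows that $N^{-1}\ln Z\to P_*$ for every kernel. This is the value for the SK model with a ferromagnetic term \cite{Chen}. By \cite{Pei}, it exceeds the value $F(0)$ without retrieval exactly when $\alpha<1$ and $T<1$.

In \cite{KK1} the activity is lowered by a linear term $R\sum_iS_i$. With $R$ fixed, this acts very differently from a clamp. Without $X_W$, the proof of Lemma \ref{ld} gives the same free energy whether the overlaps are coupled through $W$ or through $I$, because each block can take the same optimal state. Up to $o(N)$, adding $X_W$ does not lower $\ln Z_B(\Omega)$, and raises it by at most $\max X_W\le N\beta\sqrt{\alpha\ln2}$. As in (\ref{nosas}), it follows that
\[
A\le\frac{2\sqrt{\alpha\ln2}}{1-\lambda_*}+\delta
\]
is typical for all $R$, $a$, $T>0$ and $\delta>0$. A fixed threshold thus cannot sustain an equilibrium bump whose amplitude stays finite as $\alpha\to0$. We do not know whether it can sustain one at positive load.

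The results have other limits. They need $c\to0$ and $\lambda_k\ge0$. For $a\ne0$, Theorem \ref{t1} does not cover mixtures of patterns. Theorem \ref{t2} covers the part of the retrieval boundary with $T^2>\alpha(1-u^2)$, and Theorem \ref{t3} reaches $T=0$ only for very sparse codes. Finally, these two theorems concern equilibrium. A simulation started from a stored pattern may remain in a metastable uniform state where the equilibrium state is a bump.

\section{Conclusion}

For strongly diluted networks with nonnegative definite kernels, the condition for spatially asymmetric equilibrium states depends on how the activity is controlled. With free activity, a single retrieved pattern does not localize at any load or temperature, as Koroutchev and Korutcheva expected. With clamped activity, no difference between learning and retrieval is needed: at equal activities, asymmetric states occur for some load, temperature and range exactly when the code is biased. Both facts rest on the concavity, for positive fields, of a neuron's response after averaging over the crosstalk.

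\end{document}
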